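\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{proposition}[Theorem]{Proposition}
\newtheorem{corollary}[Theorem]{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\iN}{N_{\rm in}}
\newcommand{\oN}{N_{\rm out}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\vol}{vol}
\newcommand{\step}[1]{\par\smallskip\noindent{\em #1} }

\title{Switched Linear Ensemble Systems and \\ the Growth of Control Energy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
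\maketitle

\begin{abstract}
This paper determines how fast the control energy of a sparse, switched linear ensemble must grow with the number $q$ of individual systems. The time horizon is fixed, the matrix entries are bounded, and the switching signal selects among $k$ subsystems with at most $N$ switches. Fix $k\ge2$ and a sparsity pattern that is structurally controllable with $k$ subsystems for every $q$. We show that, once $q$ and $N$ exceed certain constants, the logarithm of the smallest achievable worst-case energy is of exact order
\[
\bigl(q/N+q^{1/\delta}\bigr)\log q .
\]
The integer $\delta$ is determined by the pattern and by $k$. It equals $(k-1)n^2+1$ for $n$-dimensional individual systems without sparsity. The lower bound holds even if the switching signal is adapted to the target. The upper bound is typical: one signal attains it, with high probability, whenever the individual systems are drawn independently from polynomially bounded densities. For $(\log q)^3\le k\le q$, the same law holds with $\log q/\log k$ in place of $q^{1/\delta}$, up to an additive $O(\log q)$. Consequently, with at most $q$ subsystems, the energy can be made polynomial in $q$ if and only if $N$ grows at least linearly in $q$ and $k$ grows at least as a power of $q$.
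\end{abstract}

\section{Introduction}

In ensemble control, one input is broadcast to many uncoupled systems, and each of them has to reach its own target. The input can tell two individual systems apart only through the differences in their parameters~\cite{LK,DS}. Much of the appeal of this architecture lies in its promise of scalability, since enlarging the population requires no new actuators or communication links.

Structural system theory~\cite{Lin} asks which sparsity patterns allow such control. Chen~\cite{Chen} answered the question for linear time-invariant (LTI) ensembles. Yin, Li, Du, Sinopoli, and Chen~\cite{Yin} answered it for ensembles of $q$ individual systems that switch together among $k$ subsystems. They showed that, under a mild graphical condition, one finite $k$ works for every $q$.

That result is a statement about rank, and it leaves the question of scalability open. It gives no bound on the size of the input, and it does not say how often one should switch. It also treats a directed cycle and a complete digraph alike, since both are controllable for every $q$ without any switching. We therefore ask: How much energy does it take to steer $q$ individual systems, and how much of it can switching save?

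We answer this question up to constant factors in the logarithm of the energy, for a fixed time horizon and bounded matrix entries. The contributions are as follows.
\begin{enumerate}
\item Let $k\ge2$ be fixed, and let the pattern be structurally controllable for $(k,q)$ for all $q$. Theorem~\ref{thm:main} shows that the optimal worst-case energy with at most $N$ switches is $\exp\bigl(\Theta((q/N+q^{1/\delta})\log q)\bigr)$, for all $q$ and $N$ above certain constants. Thus switching divides the exponent by $N$ until $N$ is of order $q^{1-1/\delta}$, and then the benefit saturates. Proposition~\ref{prop:delta} gives a randomized polynomial algorithm for $\delta$, and a graphical formula when $k$ is at least the sum of the maximum in- and out-degrees.
\item Theorem~\ref{thm:random} shows that, in the same setting, the ensemble need not be designed. One switching signal, chosen in advance, attains the optimal order with high probability for independent random individual systems with polynomially bounded densities.
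\item Theorem~\ref{thm:many} gives the corresponding law for $(\log q)^3\le k\le q$. Corollary~\ref{cor:poly} deduces that, for $2\le k\le q$, polynomial energy is achievable exactly when $N=\Omega(q)$ and $k=q^{\Omega(1)}$.
\end{enumerate}

We are not aware of earlier matching bounds on the energy of switched ensembles, even for scalar individual systems. The relevant literature falls into two areas. The first is qualitative. Besides~\cite{Chen,Yin}, it includes controllability criteria for a single switched system~\cite{SGL,LLC} and structural averaged controllability~\cite{MCG}. It also includes the theorem that real-analytic LTI ensembles over parameter sets with interior in $\R^d$, $d\ge2$, are never uniformly controllable~\cite{ChenDim}. The second area concerns energy. For discrete-time LTI networks with few inputs, exponential lower bounds were proved under spectral assumptions in~\cite{PZB,Ols}; see~\cite{Yan} for observations in continuous time and~\cite{TZ} for small-time expansions. Li et al.~\cite{Li1} found that temporal networks can need orders of magnitude less energy than static ones. Their subsequent analysis~\cite{Li2} treats the dependence on the duration of the snapshots, for a fixed network whose snapshots are each controllable. Here the dimension grows, and no subsystem needs to be controllable by itself.

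Several of our tools are borrowed. As in~\cite{Ols}, the lower bounds approximate the input-to-state map by a map with a low-dimensional image. To bound that image we use a theorem of Procesi~\cite{Pro} and the sign-pattern method of Warren~\cite{War}. Lemma~\ref{lem:spread} adapts the greedy construction of switching sequences in~\cite{SGL}. Separating parts of the spectrum by polynomials is standard for LTI ensembles~\cite{DS}, and conditioning on all individual systems but one follows the smoothed analysis of matrices~\cite{SST}. The main new device is a nested switching signal whose Perron roots serve as $\delta$ independent coordinates on the ensemble. It carries out interpolation of degree $r$ in these coordinates with only $O(r^{\delta-1})$ switches.

Section~\ref{sec:prelim} fixes the notation and Section~\ref{sec:results} states the results. Sections~\ref{sec:proof1}, \ref{sec:proof2}, and~\ref{sec:proof3} prove the three theorems, and Section~\ref{sec:concl} lists what remains open.

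\section{Preliminaries}\label{sec:prelim}

We write $[k]:=\{1,\dots,k\}$. We use $|\cdot|$ for the maximum norm of a vector and for the induced matrix norm, and $\|u\|$ for the $L^2$-norm of an input. Logarithms are natural.

\subsection{Switched linear ensemble systems and control energy}

Following~\cite{Yin}, we study
\begin{equation}\label{eq:sys}
\dot x_p(t)=A_p[\sigma(t)]x_p(t)+B_p[\sigma(t)]u(t),\qquad p\in[q],
\end{equation}
where $x_p(t)\in\R^n$, $u(t)\in\R^m$, and $\sigma$ is piecewise constant with values in $[k]$. Every matrix $[A_p[\ell]\ B_p[\ell]]$ lies in a {\it sparsity pattern} $\bS\subseteq\R^{n\times(n+m)}$, the space of matrices that vanish outside a given set of $\star$-entries. Energy is meaningful only after a normalization, so we let $\Theta_k$ be the cube of tuples $\theta=([A[\ell]\ B[\ell]])_{\ell\in[k]}\in\bS^k$ with entries in $[-1,1]$. An {\it ensemble} is a list $\bth=(\theta_1,\dots,\theta_q)\in\Theta_k^q$. The horizon $T>0$ is fixed throughout.

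\begin{Definition}\label{def:energy}
For $x^0,x^*\in\R^{nq}$, let $\cE(\bth,\sigma;x^0,x^*)\in[0,\infty]$ be the infimum of $\|u\|^2$ over the inputs that steer~\eqref{eq:sys} from $x^0$ to $x^*$ over $[0,T]$. Set
\[
\cE(\bth,\sigma):=\sup_{|x^0|,|x^*|\le1}\cE(\bth,\sigma;x^0,x^*),
\]
\[
\cE^*(k,q,N):=\inf_{\bth\in\Theta_k^q}\ \sup_{|x^0|,|x^*|\le1}\ \inf_\sigma\ \cE(\bth,\sigma;x^0,x^*),
\]
where the last infimum is over signals with at most $N$ switches.
\end{Definition}

In $\cE^*$, the signal may depend on $x^0$ and $x^*$, as it does in the notion of controllability of~\cite{Yin}. Up to factors polynomial in $q$, the quantity $\cE(\bth,\sigma)$ is the reciprocal of the smallest eigenvalue of the controllability Gramian.

We will also use signals of any duration $h>0$, and we call their intervals of constancy {\it segments}. For an individual system $\theta$, let $\Phi_\sigma(\theta)$ be the transition matrix over the whole signal $\sigma$, and let $x(\theta,\sigma,u)$ be the final state reached from $0$. For a word $w=\ell_1\cdots\ell_i$ over $[k]$, of length $|w|=i\ge0$, put $w(A):=A[\ell_1]\cdots A[\ell_i]$. The Peano--Baker series reads
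\begin{equation}\label{eq:PB}
\Phi_\sigma(\theta)=\sum_w c_w\,w(A),\qquad x(\theta,\sigma,u)=\sum_{w,\ell}w(A)B[\ell]\,\mu_{w,\ell}.
\end{equation}
The iterated integrals $c_w\ge0$ and $\mu_{w,\ell}\in\R^m$ do not depend on $\theta$, and
\begin{equation}\label{eq:PBbound}
\sum_{|w|=i}c_w=\frac{h^i}{i!},\qquad \sum_{|w|=i}\sum_\ell|\mu_{w,\ell}|\le\frac{h^i}{i!}\int_0^h|u(t)|\,dt .
\end{equation}

\subsection{Graph representation, root components, and traces}

The digraph $G$ of $\bS$ has state nodes $V^\alpha=\{\alpha_1,\dots,\alpha_n\}$ and control nodes $\beta_1,\dots,\beta_m$. It has an edge $\alpha_j\to\alpha_i$ when $A_{ij}$ is a $\star$-entry, and an edge $\beta_j\to\alpha_i$ when $B_{ij}$ is a $\star$-entry. Let $G^\alpha$ be the subgraph induced by $V^\alpha$, and let $\iN^\alpha(V')$ be the set of in-neighbors of $V'$ in $G^\alpha$.

Let $\cK(\bS)$ be the set of $k$ such that, for every $q$, the pattern admits a controllable ensemble of $q$ individual systems with $k$ subsystems. By~\cite[Theorem~1]{Yin}, $k\in\cK(\bS)$ if and only if
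\begin{enumerate}
\item[(C1)] every state node is reachable from a control node, and
\item[(C2)] $k\,|\iN^\alpha(V')|\ge|V'|$ for all $V'\subseteq V^\alpha$.
\end{enumerate}
If $k\notin\cK(\bS)$, then $\cE^*(k,q,N)=\infty$ for all large $q$.

A {\it root component} is a strongly connected component $H$ of $G^\alpha$ that receives no edge from the other state nodes. Under (C2), every root component contains a cycle, possibly a self-loop. Let $A_H[\ell]$ be the principal submatrix of $A[\ell]$ on $H$, and let $B_H[\ell]$ consist of the corresponding rows of $B[\ell]$. The states in $H$ form a switched system of their own, with matrices $A_H[\ell]$ and $B_H[\ell]$.

\begin{Definition}\label{def:delta}
Regard the traces $\tr w(A_H)$, for all words $w$ over $[k]$, as polynomials in the $\star$-entries. Let $\delta_k(H)$ be the largest number of them that are algebraically independent or, equivalently, the generic rank of their Jacobian matrix. Let $\delta_k(\bS)$ be the minimum of $\delta_k(H)$ over all root components $H$.
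\end{Definition}

If $H$ has a cycle of length $i$, then the polynomials $\tr A_H[\ell]^i$, $\ell\in[k]$, are nonconstant and involve disjoint sets of variables. Hence $\delta_k(\bS)\ge k$ under (C2).

\section{Main Results}\label{sec:results}

We treat a fixed number of subsystems in Subsections~\ref{ssec:fixed} and~\ref{ssec:typical}, and a growing number in Subsection~\ref{ssec:growing}. Subsection~\ref{ssec:delta} explains how to compute $\delta_k(\bS)$.

\subsection{The energy law}\label{ssec:fixed}

\begin{Theorem}\label{thm:main}
Let $k\ge2$ belong to $\cK(\bS)$, and set
\[
\delta:=\delta_k(\bS),\qquad \Lambda:=\frac qN+q^{1/\delta}.
\]
There are positive constants $c,C,N_0,q_0$, depending only on $(\bS,k,T)$, such that the following hold for all $q\ge q_0$:
\begin{enumerate}
\item For every $N\ge1$, we have $\cE^*(k,q,N)\ge q^{c\Lambda}$.
\item For every $N\ge N_0$, there are an ensemble $\bth\in\Theta_k^q$ and a signal $\sigma$ with at most $N$ switches such that $\cE(\bth,\sigma)\le q^{C\Lambda}$. In particular, $\cE^*(k,q,N)\le q^{C\Lambda}$.
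\end{enumerate}
\end{Theorem}

A number of switches independent of $q$ therefore suffices for controllability. The optimal energy is then $\exp(\Theta(q\log q))$, and item~1 shows that LTI ensembles cannot do better. The best order, $\exp(\Theta(q^{1/\delta}\log q))$, is reached if and only if $N=\Omega(q^{1-1/\delta})$. Once (C1) and (C2) hold, the number of inputs and the part of $G$ outside the root components affect only the constants.

\subsection{Typical ensembles}\label{ssec:typical}

A basic principle of structural system theory says that if one choice of parameters is controllable, then almost every choice is. The next result is a quantitative version. Let $\vol$ be the uniform probability measure on $\Theta_k$.

\begin{Theorem}\label{thm:random}
In the setting of Theorem~\ref{thm:main}, and after enlarging $C$ and $q_0$, there is for all $q\ge q_0$ and $N\ge N_0$ a signal $\sigma$ with at most $N$ switches that has the following property. Let $\gamma\ge1$, and let $\theta_1,\dots,\theta_q$ be independent random elements of $\Theta_k$ whose densities with respect to $\vol$ are at most $q^\gamma$. Then
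\[
\Pr\bigl(\cE(\bth,\sigma)\le q^{C\gamma\Lambda}\bigr)\ge1-q^{-\gamma}.
\]
\end{Theorem}

For example, take any ensemble, even one made of identical individual systems. Replace each member by a uniformly random point of $\Theta_k$ within entrywise distance $1/q$ of it. Theorem~\ref{thm:random} applies with $\gamma=2\dim\Theta_k$, so the perturbed ensemble attains the optimal order with high probability.

\subsection{Toward polynomial energy with growing $k$}\label{ssec:growing}

By Theorem~\ref{thm:main}, no fixed $k$ gives energy polynomial in $q$. We now let $k$ grow.

\begin{Theorem}\label{thm:many}
Suppose that $\cK(\bS)\ne\varnothing$, and set $\Lambda':=q/N+\log q/\log k$. There are positive constants $c,C,N_0,q_0$, depending only on $(\bS,T)$, such that the following hold for all $q\ge q_0$:
\begin{enumerate}
\item If $2\le k\le q$ and $N\ge1$, then $\cE^*(k,q,N)\ge q^{c\Lambda'-1}$.
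\item If $(\log q)^3\le k\le q$ and $N\ge N_0$, then $\cE^*(k,q,N)\le q^{C\Lambda'}$.
\end{enumerate}
\end{Theorem}

\begin{corollary}\label{cor:poly}
Suppose that $\cK(\bS)\neq\varnothing$, and let $2\le k(q)\le q$ and $N(q)\ge1$. Then $\cE^*(k(q),q,N(q))$ is bounded by a polynomial for all large $q$ if and only if there is an $\epsilon>0$ such that $N(q)\ge\epsilon q$ and $k(q)\ge q^\epsilon$ for all large $q$.
\end{corollary}

\begin{proof}
The second condition says that $\Lambda'$ is bounded. It is necessary by item~1 of Theorem~\ref{thm:many}. It is sufficient by item~2, because $q^\epsilon\ge(\log q)^3$ for large $q$.
\end{proof}

\subsection{A polynomial algorithm and a formula for $\delta$}\label{ssec:delta}

In this subsection, neighbors and degrees are taken inside a root component $H$, with self-loops included. Let $E_H$ be the edge set of $H$, and let $\Delta_{\rm in}$ and $\Delta_{\rm out}$ be its maximum in- and out-degrees. Let $\nu(H)$ be the number of ordered pairs $(i,j)$ of nodes, possibly equal, such that
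\begin{equation}\label{eq:nested}
\iN(j)\subseteq\iN(i)\quad\mbox{and}\quad\oN(i)\subseteq\oN(j).
\end{equation}

\begin{proposition}\label{prop:delta}
Let $H$ be a root component with at least one edge, and let $k\ge2$. Then $\delta_k(H)$ can be computed by a randomized algorithm in time polynomial in $n$ and $k$. If $k\ge\Delta_{\rm in}+\Delta_{\rm out}$, or if $H$ is complete with all self-loops, then
\[
\delta_k(H)=k|E_H|-\nu(H)+1 .
\]
\end{proposition}

\begin{proof}
At a given tuple, list the entries of $w(A_H)$ and of all its first partial derivatives in one vector, of length at most $d:=n^2(1+kn^2)$. Appending a letter to $w$ acts linearly on this vector. A basis for the span of all these vectors is thus found by repeatedly appending letters and discarding dependent vectors, and only words of length less than $d$ occur. Taking traces gives the rank of the Jacobian. The relevant minors have degree at most $kn^2d$. By the Schwartz--Zippel lemma, random integer entries of polynomial size give the generic rank with high probability.

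We now prove the formula, and we drop the subscript $H$. Under either hypothesis, both $H$ and its reverse satisfy (C2). Apply Lemma~\ref{lem:generate} below to both. For an open set of tuples, the algebra $\cA$ spanned by the $w(A)$ then contains a matrix $v\xi^\top$ such that $\cA v$ and $\xi^\top\cA$ are the whole space. Hence $\cA$ is the full matrix algebra for generic tuples.

Fix a generic tuple, and let $\dot A$ be a direction in the kernel of the Jacobian. For a noncommutative polynomial $f$, let $\dot f$ be the derivative of $f(A)$ along $\dot A$. If $f(A)=0$, then $\tr(\dot f\,g(A))$ is the derivative of $\tr(fg)(A)$, so it vanishes for all $g$, and $\dot f=0$. Thus $f(A)\mapsto\dot f$ is a well-defined derivation of the full matrix algebra, and every such derivation is inner. It follows that the kernel consists of those directions $\dot A[\ell]=ZA[\ell]-A[\ell]Z$ that comply with the pattern. The direction determines $Z$ up to a multiple of the identity.

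Compliance at a zero entry $(i,j)$ means that
\[
\sum_r Z_{ir}A_{rj}[\ell]-\sum_r A_{ir}[\ell]Z_{rj}=0\quad\mbox{for all }\ell\in[k].
\]
The left-hand side is a linear form in at most $\Delta_{\rm in}+\Delta_{\rm out}\le k$ distinct $\star$-entries. It vanishes at $k$ generic points only if all its coefficients vanish. So $Z_{ij}$ is free if~\eqref{eq:nested} holds and is zero otherwise. The same conclusion is trivial for complete $H$. The kernel therefore has dimension $\nu(H)-1$.
\end{proof}

The following three patterns all have $1\in\cK(\bS)$ under (C1), so the criterion of~\cite{Yin} does not distinguish them. Their energies are very different. The value of $\delta_k$ in the last row is classical in invariant theory.
\begin{center}
\begin{tabular}{lcc}
\hline
Pattern of $A$ & $\delta_k(\bS)$ & order of $\log\cE^*(2,q,q)$\\
\hline
triangular & $k$ & $q^{1/2}\log q$\\
directed cycle & $(k-1)n+1$ & $q^{1/(n+1)}\log q$\\
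full & $(k-1)n^2+1$ & $q^{1/(n^2+1)}\log q$\\
\hline
\end{tabular}
\end{center}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

From now on $q$ is sufficiently large. The letters $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, these constants, those implicit in $O(\cdot)$, and the threshold on $q$ depend only on $(\bS,k,T)$.

\subsection{Proof of the lower bound}

\begin{Lemma}\label{lem:lowdelta}
We have $\cE^*(k,q,N)\ge q^{cq^{1/\delta}}$ for every $N$.
\end{Lemma}

\begin{proof}
Let $H$ be a root component with $\delta_k(H)=\delta$, and let $\mathcal T$ be the graded algebra generated by the polynomials $\tr w(A_H)$. We use two facts from~\cite{Pro}, valid for $k$ matrices of a fixed size in characteristic zero. The algebra generated by the traces of words is finitely generated. Moreover, there is a finite set of words such that every word is a combination of them with coefficients in that algebra. Both facts survive restriction to the pattern. Since $\mathcal T$ has transcendence degree $\delta$, its elements of degree less than $L$ span a space of dimension $O(L^\delta)$. By homogeneity, so do the matrix polynomials $w(A_H)$ with $|w|<L$.

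Fix an ensemble and a node of $H$. Let $y\in\R^q$ list the final values at that node of the $q$ individual systems, starting from $0$. In~\eqref{eq:PB}, the contribution to $y$ of the words with $|w|<L$ lies in a subspace $Y\subseteq\R^q$ of dimension at most $CL^\delta$. This subspace depends on neither $\sigma$ nor $u$. By~\eqref{eq:PBbound}, the other words contribute at most $C\|u\|(nT)^L/L!$.

Take $L=\lfloor cq^{1/\delta}\rfloor$, with $c$ so small that $\dim Y<q$. Choose a nonzero $\eta\perp Y$, and set $y^*_p:=\operatorname{sign}\eta_p$. Pairing with $\eta$ shows that $|y^*-y'|\ge1$ for every $y'\in Y$. Reaching $y=y^*$ therefore requires $\|u\|\ge cL!/(nT)^L$, which gives the claim.
\end{proof}

For the term $q/N$, the approximating subspace moves with the switching times. The next lemma handles all switching times at once.

\begin{Lemma}\label{lem:warren}
Let $Y\subseteq\R^q$ be the union of the images of at most $q^{q/10}$ polynomial maps, each in at most $q/10$ variables and of degree at most $q^3$. Then some $y^*\in[0,1]^q$ satisfies $|y^*-y|\ge1/(2q)$ for all $y\in Y$.
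\end{Lemma}

\begin{proof}
Warren's theorem~\cite{War} states that $s\ge d$ real polynomials of degree at most $D$ in $d$ variables attain at most $(4eDs/d)^d$ sign vectors without zeros. For one of the maps $f$, apply it to the $q^2$ polynomials $f_p-(i-\frac12)/q$, where $p,i\in[q]$. If a point of the grid $\{1/q,2/q,\dots,1\}^q$ is at distance less than $1/(2q)$ from $f(t)$, then the signs at $t$ are nonzero and determine that point. Hence at most $q^{q/10}(11q^5)^{q/10}<q^q$ grid points are that close to $Y$.
\end{proof}

\begin{Lemma}\label{lem:lowN}
For all $k\le q$ and $N\ge1$, we have $\cE^*(k,q,N)\ge q^{cq/N-C}$. The constants and the threshold on $q$ do not depend on $k$.
\end{Lemma}

\begin{proof}
Put $L:=\lfloor q/(40mN)\rfloor$. Since $\cE^*\ge c$ by~\eqref{eq:PBbound}, we may assume that $L\ge1$.

Given a signal with at most $N$ switches, cut $[0,T]$ at the switching times and at the multiples of $T/N$. Allowing empty intervals, we get $2N$ intervals $[t_{j-1},t_j]$ of lengths $h_j\le T/N$, with one active subsystem $\ell_j$ on each. Then
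\[
x(\theta_p,\sigma,u)=\sum_{j=1}^{2N}e^{h_{2N}A_p[\ell_{2N}]}\cdots e^{h_{j+1}A_p[\ell_{j+1}]}\sum_{i\ge0}A_p[\ell_j]^iB_p[\ell_j]\,\mu_{j,i},
\]
where $\mu_{j,i}:=\int_{t_{j-1}}^{t_j}\frac{(t_j-t)^i}{i!}u(t)\,dt$. Drop the terms with $i\ge L$, and replace each exponential by its Taylor polynomial of degree $q$. Because $NL\ge q/(80m)$ and $L\le q$, the error is at most
\[
C\|u\|\left(\frac{(nT/N)^L}{L!}+\frac{(nT)^q}{q!}\right)\le C\|u\|\left(\frac Cq\right)^L .
\]

Fix the ensemble. For each of the $k^{2N}\le q^{q/10}$ sequences $(\ell_j)$, the first coordinates of the $q$ truncated states form a polynomial map of the $h_j$ and the $\mu_{j,i}$. This map has $2N(1+mL)\le q/10$ variables and degree at most $2Nq+1\le q^3$. By Lemma~\ref{lem:warren}, there is a target for which the error must be at least $1/(2q)$, whatever signal is used. Reaching this target requires $\|u\|\ge q^{L/2-2}$.
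\end{proof}

Since $q^{1/\delta}\to\infty$, the geometric mean of the bounds in Lemmas~\ref{lem:lowdelta} and~\ref{lem:lowN} gives item~1 of Theorem~\ref{thm:main}. The rest of this section proves item~2.

\subsection{Generic positive tuples}

Call a tuple $A=(A[1],\dots,A[k])$ {\it positive} if all its $\star$-entries are positive. Let $\cA$ denote the algebra spanned by the matrices $w(A)$.

For a digraph on state nodes, such as $G^\alpha$ or $H$, let $\kappa$ be the largest number of nodes covered by disjoint cycles. A matrix with this pattern has no nonzero principal minor of order greater than $\kappa$, so it has at most $\kappa$ nonzero eigenvalues. Call it {\it regular} if it has $\kappa$ distinct nonzero eigenvalues. Generic matrices are regular: for an example, take an optimal family of cycles and give each cycle a different constant positive weight.

Suppose that $A$ is positive and $A[1]$ is regular. Each nonzero eigenvalue $\lambda$ of $A[1]$ has a spectral projector $v_\lambda\xi_\lambda^\top$, which is a polynomial in $A[1]$. This applies in particular to the Perron root of $A_H[1]$, for a root component $H$ with at least one edge. We write its projector as $v_H\xi_H^\top$. Both vectors can be taken positive on $H$, and $\xi_H$ vanishes outside $H$.

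We will use the following observation:
\begin{itemize}
\item[$(*)$] Let $v$ and $\xi$ be complex vectors. Suppose that a path of length $s\ge1$, or a self-loop with $s=1$, leads from a node $i$ with $v_i\ne0$ to a node $j$ with $\xi_j\ne0$. Then $\xi^\top A[2]^sv\ne0$ for generic $A[2]$.
\end{itemize}
Indeed, if $A[2]$ is the adjacency matrix of that path or loop, then $\xi^\top A[2]^sv=\xi_jv_i$.

\begin{Lemma}\label{lem:generate}
Let $k\ge2$ and let (C2) hold. For an open dense set of positive tuples, $A[1]$ is regular and $\sum_H\cA v_H=\R^n$, where the sum is over the root components.
\end{Lemma}

\begin{proof}
The condition is open, so we prove density. Fix a regular positive $A[1]$ and a nonzero eigenvalue $\lambda$. A node $j$ in the support of $\xi_\lambda$ is reachable from some root component $H$. Either $H$ has a node other than $j$, or $H$ is a self-loop at $j$. In both cases $(*)$ gives $\xi_\lambda^\top A[2]^sv_H\ne0$ for some $s$ and generic $A[2]$. Applying the projector $v_\lambda\xi_\lambda^\top$, we see that $v_\lambda$ lies in the complexification of $\cA v_H$. The vectors $v_\lambda$ span the complexification of $\im A[1]^n$. Hence $\sum_H\cA v_H\supseteq\cA\im A[1]^n$ for a dense set of positive tuples.

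It remains to show that $\cA\im A[1]^n=\R^n$ generically. This is a rank condition on polynomial matrices, so one example suffices. By (C2) and Hall's theorem, every state node can choose an in-neighbor as its parent so that no node has more than $k$ children. The cycles formed by the parent edges are disjoint, and every node lies on one of them or descends from one. Label the parent edges by $[k]$ so that edges leaving the same node have distinct labels and edges on the cycles have label~$1$. Let $A[\ell]$ be the adjacency matrix of the edges with label $\ell$. Then $A[\ell]e_i=e_j$ whenever $i\to j$ has label $\ell$. So $\im A[1]^n$ contains the unit vectors of the nodes on the cycles, and words carry these to all the other unit vectors.
\end{proof}

For a positive tuple $A_H$ and a signal $\psi$, the transition matrix of the block $H$ has positive entries. Let $\rho_\psi(A_H)$ be its Perron root. It is analytic in $A_H$ and in the durations of the segments. The next lemma says that these roots have at least as many degrees of freedom as the traces.

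\begin{Lemma}\label{lem:perron}
Let $k\ge2$, and let $H$ be a root component with at least one edge. On an open dense set of positive tuples $A_H$, the differentials $d\rho_\psi$, over all signals $\psi$, span a space of dimension at least $\delta_k(H)$.
\end{Lemma}

\begin{proof}
We work inside $H$ and drop the subscript. Let $v\xi^\top$ be the Perron projector of $A[1]$. Let $\Omega$ be the set of positive tuples such that $A[1]$ is regular and, for each of its nonzero eigenvalues $\lambda$, we have $\xi_\lambda^\top A[2]^sv\ne0$ and $\xi^\top A[2]^{s'}v_\lambda\ne0$ for some $s,s'$. The set $\Omega$ is open, and it is dense by $(*)$.

Define the invariant subspaces $U:=\cA v$ and $U_0:=\{x\in U\mid\xi^\top\cA x=0\}$. Let $\hat A$ be the tuple induced on $U/U_0$. Let $A'$ be the direct sum of the tuples induced on $U_0$ and on the quotient of the whole space by $U$.

\step{Step 1: On $\Omega$, $\tr w(A)=\tr w(\hat A)$ for every nonempty word $w$.}
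Let $Y_1,\dots,Y_k$ be $J\times J$ matrices. We claim that $\sum_\ell A[\ell]\otimes Y_\ell$ has at most $J\kappa$ nonzero eigenvalues, counted with multiplicity. A nonzero term of a principal minor of order $d$ yields a multiset of $d$ edges of $H$ in which each node has equal in- and out-degree, at most $J$. Add dummy loops to raise all degrees to $J$. By K\H{o}nig's theorem on regular bipartite multigraphs, the result splits into $J$ permutations of the nodes. Without the dummy loops, each permutation is a family of disjoint cycles of $H$. Thus $d\le J\kappa$, which proves the claim.

On $\Omega$, each $v_\lambda$ lies in the complexification of $U$ but not in that of $U_0$. So $\hat A[1]$ has $\kappa$ nonzero eigenvalues. For $Y$ near $(I,0,\dots,0)$, the matrix $\sum_\ell\hat A[\ell]\otimes Y_\ell$ therefore has at least $J\kappa$ nonzero eigenvalues. By the claim, $\sum_\ell A'[\ell]\otimes Y_\ell$ is nilpotent for these $Y$, and hence for all $Y$. Given $w=\ell_1\cdots\ell_J$, take $Y_\ell:=\sum_{j:\ell_j=\ell}e_je_{j+1}^\top$, with indices modulo $J$. The $J$th power of the nilpotent matrix then has trace $J\tr w(A')$. So $\tr w(A')=0$, as required.

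\step{Step 2: On $\Omega$, the numbers $\rho_\psi$ determine the traces.}
They determine the Perron root $\rho$ of $A[1]$. Since $e^{t(A[1]-\rho I)}\to v\xi^\top$ as $t\to\infty$, the spectral radius of $e^{-t\rho}e^{tA[1]}\Phi_\psi$ tends to $\xi^\top\Phi_\psi v$. So they determine $\xi^\top\Phi_\psi v$ for all $\psi$. Differentiating in the durations, we recover $\xi^\top w(A)v$ for all $w$. If two tuples $A$ and $\tilde A$ share these numbers, then $w(A)v\mapsto w(\tilde A)\tilde v$ induces a similarity between their quotients $U/U_0$. This is the uniqueness of minimal realizations~\cite{Sch}. By Step~1, the two tuples have the same traces.

\step{Step 3: Comparison of ranks.}
Let $d$ be the maximal rank of the family $(d\rho_\psi)$. By analyticity, it is attained on an open dense set. Near a point of that set in $\Omega$, choose a coordinate box whose first $d$ coordinates are among the $\rho_\psi$. Every $\rho_\psi$ depends only on these $d$ coordinates, and by Step~2 so does every trace. Hence $\delta_k(H)\le d$.
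\end{proof}

\subsection{Reduction to the root components}\label{ssec:base}

We first choose a base point. Let $B^\circ$ be the input matrix with all $\star$-entries equal to~$1$, and let $b:=B^\circ\mathbf 1$. Fix a regular matrix $\bar A$ with $\star$-entries in $(0,1)$. For each root component $H$, the Perron root of $\bar A_H$ is a simple eigenvalue of $\bar A$. On a small ball $\cO\subseteq\R^{n\times n}$ centered at $\bar A$, this eigenvalue and its projector extend to analytic functions $\lambda_H(X)$ and $P_H(X)$. By (C1), some control node has an edge into $H$, so $P_H(\bar A)b\ne0$. Shrink $\cO$ so that the following hold:
\begin{itemize}
\item $\lambda_H$ and $P_H$ have bounded derivatives up to order two, and $\lambda_H(X)$ is at distance at least $c$ from the other eigenvalues of $X$.
\item If the rows of $X$ in $H$ vanish outside the columns in $H$, then $\lambda_H(X)$ is the eigenvalue of $X_H$ with the largest real part.
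\item For all $X_0,\dots,X_\delta\in\cO$,
\begin{equation}\label{eq:overlap}
|P_H(X_0)P_H(X_1)\cdots P_H(X_\delta)\,b|\ge c .
\end{equation}
\end{itemize}
Choose a positive tuple $A^\circ$, with entries less than $1$ and every $A^\circ[\ell]$ in the interior of $\cO$, that satisfies the conclusions of Lemmas~\ref{lem:generate} and~\ref{lem:perron} for all root components. Let $\theta^\circ:=([A^\circ[\ell]\ B^\circ])_{\ell\in[k]}$. From now on, $\cA$ and $v_H$ refer to $A^\circ$, and $P_H^\circ:=P_H(A^\circ[1])\in\cA$.

The next lemma shows that it suffices to excite one individual system at a time, in one direction for each root component.

\begin{Lemma}\label{lem:spread}
Consider an ensemble with at least $k$ subsystems such that $A_p[\ell]=A^\circ[\ell]+O(1/q)$ for all $p\in[q]$ and $\ell\in[k]$. Suppose that for each root component $H$ there is a signal $\tau_H$, of duration $O(1/q)$ and with at most $M$ segments, with the following property. For each $p$ there is an input $u_{p,H}$ of norm at most $\Gamma$ such that $y_{p,H}:=x(\theta_p,\tau_H,u_{p,H})$ satisfies
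\begin{equation}\label{eq:address}
|y_{p,H}|\le C,\qquad |P_H^\circ y_{p,H}|\ge c,\qquad x(\theta_{p'},\tau_H,u_{p,H})=O(q^{-2})\ \mbox{ for }p'\ne p .
\end{equation}
Then some signal $\sigma$ on $[0,T]$ with at most $CM$ segments satisfies $\cE(\bth,\sigma)\le Cq^2\Gamma^2$. The constants do not depend on the number of additional subsystems.
\end{Lemma}

\begin{proof}
Consider signals $\omega$ with values in $[k]$ and duration at most $T/(2n^2)$. Differentiating in the durations shows that the matrices $\Phi_\omega(\theta^\circ)$ span $\cA$. They still span $\cA$ after left multiplication by an invertible element of $\cA$. We can therefore choose such signals $\omega_1,\dots,\omega_J$ one at a time, with $J=\dim\cA\le n^2$, so that the matrices
\[
\Phi^{(j)}:=\Phi_{\omega_1}(\theta^\circ)\cdots\Phi_{\omega_j}(\theta^\circ),\qquad j\in[J],
\]
form a basis of $\cA$. These signals depend only on $\theta^\circ$ and $T$.

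Let $\tau$ be the concatenation of all the $\tau_H$. Let $\sigma$ consist of an initial constant segment, which brings the duration to $T$, followed by $\tau,\omega_J,\tau,\omega_{J-1},\dots,\tau,\omega_1$ in this order. Apply $u_{p,H}$ during the last copy of $\tau_H$ before $\omega_j$, and zero input elsewhere. At time $T$, system $p$ is at $\Phi^{(j)}y_{p,H}+O(1/q)$, and every other system is at $O(q^{-2})$.

By Lemma~\ref{lem:generate}, each unit vector can be written as $e_i=\sum_HQ_{i,H}v_H$ with fixed $Q_{i,H}\in\cA$. Also, $P_H^\circ y_{p,H}=\eta_{p,H}v_H$ with $|\eta_{p,H}|\ge c$. Therefore
\[
e_i=\sum_H\eta_{p,H}^{-1}\,Q_{i,H}P_H^\circ\,y_{p,H}.
\]
Since $Q_{i,H}P_H^\circ\in\cA$, the right-hand side is a combination of the vectors $\Phi^{(j)}y_{p,H}$ with bounded coefficients. The same combination of inputs has norm at most $C\Gamma$. It sends system $p$ to $e_i+O(1/q)$ and the others to $O(q^{-2})$.

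The final states of these $nq$ inputs are the columns of a matrix whose distance from the identity, in the maximum row sum norm, is $O(1/q)+nq\,O(q^{-2})=O(1/q)$. So every state of bounded norm is reached exactly from $0$, by a combination of these inputs with bounded coefficients. Such a combination has norm at most $Cq\Gamma$. The free response to an initial state with $|x^0|\le1$ is bounded, so the lemma follows.
\end{proof}

\subsection{Nested switching signals}

For a signal $\sigma$ of duration $h\le1$, put
\[
X_\sigma(\theta):=\bigl(\Phi_\sigma(\theta)-I\bigr)/h .
\]
By~\eqref{eq:PB} and~\eqref{eq:PBbound}, $X_\sigma$ is a convex combination of the $A[\ell]$ plus $O(h)$, and its first and second derivatives in $\theta$ are bounded. These bounds are uniform in $\sigma$, whatever its number of segments. In particular, for small $h$ and $\theta$ near $\theta^\circ$, we have $X_\sigma(\theta)\in\cO$ and
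\begin{equation}\label{eq:rholambda}
\rho_\sigma(A_H)=1+h\,\lambda_H(X_\sigma(\theta)).
\end{equation}

\begin{Lemma}\label{lem:nested}
Let $H$ be a root component. There are an integer $s\ge1$ and a $\delta$-dimensional space $\cV_H$ of perturbations of the $\star$-entries of $A_H$ with the following property. For all large $q$ and all integers $1\le R_1,\dots,R_\delta\le q^2$, there are signals $\sigma_1,\dots,\sigma_\delta$, of durations $h_i\in[q^{-s},2q^{-4}]$, such that:
\begin{enumerate}
\item $\sigma_1$ uses only subsystem $1$.
\item $\sigma_{i+1}$ consists of a prefix with at most $C$ segments, followed by $R_i$ copies of $\sigma_i$.
\item The map $z=(z_1,\dots,z_\delta)$ on $\theta^\circ+\cV_H$, given by $z_i(\theta):=\lambda_H(X_{\sigma_i}(\theta))$, satisfies $|dz(\theta^\circ)^{-1}|\le q^s$.
\end{enumerate}
\end{Lemma}

\begin{proof}
For a signal $\psi$ of duration $1$, let $h\psi$ be its rescaling to duration $h$. By Lemma~\ref{lem:perron}, there are such signals $\psi_1,\dots,\psi_\delta$ and numbers $t_j>0$ for which the differentials $d\rho_{t_j\psi_j}$ are independent at $\theta^\circ$. The Perron root of $A_H[1]$ has a nonzero differential, so we can take $\psi_1$ to use only subsystem~$1$. Choose $\cV_H$ so that these differentials remain independent on it.

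For $v\in\cV_H$, let $\varphi_{j,v}(h)$ be the derivative of $\lambda_H(X_{h\psi_j})$ at $\theta^\circ$ in the direction $v$. It is linear in $v$ and analytic in $h$ near $0$. Suppose that $\varphi_{j,v}$ vanishes identically for every $j$. By~\eqref{eq:rholambda} and analytic continuation in $h>0$, we get $d\rho_{t_j\psi_j}(v)=0$ for every $j$, so $v=0$.

Since $\cV_H$ is finite-dimensional, there is thus an integer $a\ge0$ such that, for every unit vector $v$, some $\varphi_{j,v}$ has a Taylor coefficient of order at most $a$ and of modulus at least $c$. Substitute $h=\eta t$ in its Taylor polynomial of degree $a$. The resulting polynomial in $t$ has a coefficient of modulus at least $c\eta^a$, so its maximum modulus on $[1/2,1]$ is at least $c\eta^a$. The remainder is $O(\eta^{a+1})$. Hence, for all small $\eta>0$ and all unit vectors $v\in\cV_H$,
\begin{equation}\label{eq:order}
|\varphi_{j,v}(h)|\ge c\eta^a\quad\mbox{for some }j\in[\delta]\mbox{ and }h\in[\eta/2,\eta].
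\end{equation}

Set $\eta_\delta:=q^{-4}$ and $\eta_i:=\eta_{i+1}^{a+3}$. We construct the signals in increasing order, with $h_i\in[\eta_i/2,2\eta_i]$. Let $\sigma_1:=\eta_1\psi_1$. Then $z_1=(e^{\eta_1\rho}-1)/\eta_1$, where $\rho$ is the Perron root of $A_H[1]$, so $dz_1(\theta^\circ)$ has norm at least $c$ on $\cV_H$.

Suppose that $\sigma_1,\dots,\sigma_i$ are given, with $i<\delta$. Pick a unit vector $v\in\cV_H$ annihilated by $dz_1(\theta^\circ),\dots,dz_i(\theta^\circ)$, and take $j$ and $h$ from~\eqref{eq:order} with $\eta=\eta_{i+1}$. Let $\sigma_{i+1}$ be $h\psi_j$ followed by $R_i$ copies of $\sigma_i$. The copies have total duration $h':=R_ih_i\le2q^2\eta^{a+3}\le\eta^{a+2}$. Their transition matrix $W$ therefore equals $I+O(\eta^{a+2})$, and its first derivatives are $O(\eta^{a+2})$. Now
\[
X_{\sigma_{i+1}}=\frac{h}{h+h'}\,X_{h\psi_j}+\frac{(W-I)\Phi_{h\psi_j}}{h+h'} .
\]
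So $X_{\sigma_{i+1}}-X_{h\psi_j}$ and its first derivatives are $O(\eta^{a+1})$. By~\eqref{eq:order}, $|dz_{i+1}(\theta^\circ)v|\ge c\eta_{i+1}^a$. Hence $dz_{i+1}(\theta^\circ)$ is at distance at least $c\eta_{i+1}^a$ from the span of the earlier differentials.

Multiplying these distances gives $|\det dz(\theta^\circ)|\ge c\prod_i\eta_i^a$. The entries of $dz(\theta^\circ)$ are bounded and each $\eta_i$ is a fixed power of $q$. So the lemma holds with an $s$ that does not depend on $q$ or on the $R_i$.
\end{proof}

Repeating a signal lets us apply a polynomial to its output. Precisely, let $f$ be a real polynomial of degree less than $R$, and write $f((t-1)/h)=\sum_jc_jt^j$, where $h$ is the duration of $\sigma$. Run $R$ copies of $\sigma$, and apply the input $c_ju$ during the copy that is followed by $j$ further copies. The input has norm at most $\|u\|\sum_j|c_j|$, and every individual system $\theta$ ends at
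\begin{equation}\label{eq:repeat}
\sum_jc_j\Phi_\sigma(\theta)^j\,x(\theta,\sigma,u)=f(X_\sigma(\theta))\,x(\theta,\sigma,u).
\end{equation}

\subsection{Proof of the upper bound}

Let $r_1,\dots,r_\delta\in[q]$ satisfy $\prod_ir_i\ge q$; we choose them at the end. Give the individual systems distinct addresses $\iota(p)\in[r_1]\times\dots\times[r_\delta]$. Take an $s$ for which Lemma~\ref{lem:nested} holds for every root component. Set $K:=2s+6$ and $R_i:=nKr_i\le q^2$. For each $H$, let $\sigma_i$ and $z_i$ be given by that lemma. We suppress their dependence on $H$.

\step{Construction of the ensemble.}
The second derivatives of $z$ are bounded. On the ball of radius $q^{-s-1}$ about $\theta^\circ$ in $\theta^\circ+\cV_H$, we thus have $|I-dz(\theta^\circ)^{-1}dz(\theta)|\le C/q\le1/2$. By the contraction mapping principle, the image of this ball contains the ball of radius $q^{-2s-1}/2$ about $z(\theta^\circ)$. That ball contains the grid with coordinates
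\[
\zeta_{i,j}:=z_i(\theta^\circ)+j\,q^{-2s-3},\qquad j\in[r_i].
\]
The map $z$ depends only on the block $A_H$, so different root components can be perturbed independently. We obtain $\theta_p=\theta^\circ+O(q^{-2})$ in $\Theta_k$ such that $z_i(\theta_p)=\zeta_{i,\iota_i(p)}$ for all $i$, $p$, and $H$.

\step{Construction of the filters.}
Fix $H$ and $i$, and put $X^\circ:=X_{\sigma_i}(\theta^\circ)$. Divide the characteristic polynomial of $X^\circ$ by $t-z_i(\theta^\circ)$, and normalize the quotient to equal $1$ at $z_i(\theta^\circ)$. The result $g_i$ has degree $n-1$ and bounded coefficients, and $g_i(X^\circ)=P_H(X^\circ)$. Let $\mathcal L_{i,j}$ be the Lagrange polynomial of degree $r_i-1$ that equals $1$ at $\zeta_{i,j}$ and $0$ at the other $\zeta_{i,j'}$. Define
\[
f_{i,j}:=\mathcal L_{i,j}\,g_i^{Kr_i},\qquad\mbox{so that }\deg f_{i,j}<R_i .
\]

Let $X:=X_{\sigma_i}(\theta_p)=X^\circ+O(q^{-2})$ and $P:=P_H(X)$. Then $|\mathcal L_{i,j}(X)|\le q^{(2s+4)r_i}$, and $|g_i(X)(I-P)|\le Cq^{-2}\le q^{-1}$. By the choice of $K$,
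\[
|f_{i,j}(X)(I-P)|\le q^{(2s+4-K)r_i}\le q^{-2}.
\]
On the other hand, $f_{i,j}(X)P=f_{i,j}(z_i(\theta_p))P$, and $g_i(z_i(\theta_p))^{Kr_i}=(1+O(q^{-2}))^{Kr_i}=1+O(1/q)$. Therefore
\begin{equation}\label{eq:filter}
f_{i,j}(X_{\sigma_i}(\theta_p))=
\begin{cases}
P_H(X_{\sigma_i}(\theta_p))+O(1/q)&\mbox{if }\iota_i(p)=j,\\
O(q^{-2})&\mbox{otherwise.}
\end{cases}
\end{equation}

\step{Construction of the inputs.}
Let $\tau_H$ consist of $R_\delta$ copies of $\sigma_\delta$. Its duration is at most $2q^{-2}$. The constant input $\mathbf 1/h_1$ on $\sigma_1$ sends every individual system to $b+O(q^{-4})$. Given $p$, apply~\eqref{eq:repeat} successively with the polynomials $f_{i,\iota_i(p)}$, $i=1,\dots,\delta$, using zero input on the prefixes. We obtain an input $u_{p,H}$ such that, for every $p'$,
\[
x(\theta_{p'},\tau_H,u_{p,H})=f_{\delta,\iota_\delta(p)}(X_{\sigma_\delta}(\theta_{p'}))\cdots f_{1,\iota_1(p)}(X_{\sigma_1}(\theta_{p'}))\,\bigl(b+O(q^{-4})\bigr).
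\]
By~\eqref{eq:filter}, all the factors are bounded, and one of them is $O(q^{-2})$ if $p'\ne p$. For $p'=p$, \eqref{eq:filter} and~\eqref{eq:overlap} give $|P_H^\circ y_{p,H}|\ge c$. So~\eqref{eq:address} holds.

Since $h_i\ge q^{-s}$, the polynomial $f_{i,j}((t-1)/h_i)$ is a product of $O(r_i)$ factors, each of bounded degree and with coefficients at most $q^C$. The absolute values of its coefficients thus sum to at most $q^{Cr_i}$. Hence $\|u_{p,H}\|\le q^{C(r_1+\dots+r_\delta)}$.

\step{Counting the switches.}
Consecutive copies of $\sigma_1$ form a single segment, so $r_1$ costs no switches. Take $r_2=\dots=r_\delta=r$. Then $\tau_H$ has $O(r^{\delta-1})$ segments. Lemma~\ref{lem:spread} gives a signal $\sigma$ with at most $N_0r^{\delta-1}$ segments, for a constant $N_0$, such that $\cE(\bth,\sigma)\le q^{C(r_1+r)}$. Recall that $\delta\ge k\ge2$. For $N\ge N_0$, choose
\[
r:=\left\lfloor\min\bigl\{(N/N_0)^{1/(\delta-1)},\,q^{1/\delta}\bigr\}\right\rfloor\ge1,\qquad r_1:=\left\lceil q/r^{\delta-1}\right\rceil .
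\]
Then $\sigma$ has at most $N$ switches and $r_1+r\le C\Lambda$. This proves item~2 of Theorem~\ref{thm:main}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:random}}\label{sec:proof2}

Apply item~2 of Theorem~\ref{thm:main} with $q':=4nq$ individual systems. We get a reference ensemble $\theta'_1,\dots,\theta'_{q'}$ and a signal $\sigma$ with at most $N$ switches, and we claim that this signal works. For $y\in\R^{nq'}$, let $u_y$ be the input of minimum norm that steers the reference ensemble from $0$ to $y$. It is linear in $y$, and $\|u_y\|\le\Gamma|y|$ with $\Gamma=q^{C\Lambda}$.

Fix $p\in[q]$, and condition on all $\theta_{p'}$ with $p'\ne p$.

\step{Step 1: Inputs that leave the other systems at zero.}
The vectors $y$ with $x(\theta_{p'},\sigma,u_y)=0$ for all $p'\ne p$ form a subspace of codimension at most $nq$. Let $\Pi$ be the orthogonal projector onto it, divided into $n\times n$ blocks. Since $\tr(I-\Pi)\le nq=q'/4$, some diagonal block satisfies $\tr(I-\Pi_{jj})\le1/4$. As $I-\Pi_{jj}$ is positive semidefinite, $\det\Pi_{jj}\ge(3/4)^n$.

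Let $u_1,\dots,u_n$ be the inputs $u_y$ given by the $n$ columns of $\Pi$ in block $j$. They have norm at most $\Gamma$, and they leave every system $p'\ne p$ at zero at time $T$. The function
\[
F(\theta):=\det\bigl[x(\theta,\sigma,u_1)\ \cdots\ x(\theta,\sigma,u_n)\bigr]
\]
is entire by~\eqref{eq:PB}, and $F(\theta'_j)=\det\Pi_{jj}\ge c$.

\step{Step 2: The function $F$ is rarely small.}
For a point $\zeta$ on the boundary of $\Theta_k$, let $f(t):=F(\theta'_j+t(\zeta-\theta'_j))$. Then $|f(0)|\ge c$, and $|f(t)|\le C\Gamma^ne^{C|t|}$ for complex $t$ by~\eqref{eq:PBbound}. Let $t_1,\dots,t_J$ be the zeros of $f$ in $|t|<2$, with multiplicity. Jensen's formula on the circle of radius $\Lambda$ gives $J\log(\Lambda/2)\le C\Lambda\log q$. Since $\Lambda\ge q^{1/\delta}$, it follows that
\[
J\le C\Lambda .
\]

Write
\[
f(t)=g(t)\prod_{i=1}^J\frac{2(t-t_i)}{4-\bar t_it}.
\]
In $|t|<2$, the function $g$ has no zeros and $|g|\le M:=C\Gamma^n$. Also, $|g(0)|\ge|f(0)|$. Harnack's inequality for $\log(M/|g|)$ gives $|g(t)|\ge|g(0)|^3/M^2$ for $|t|\le1$. On the same disk, the $i$th factor of the product has modulus at least $|t-t_i|/3$. Put $\epsilon:=q^{-2\gamma-3}$. For all $t\in[0,1]$ outside a set of length at most $2J\epsilon$, we conclude that
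\begin{equation}\label{eq:small}
|f(t)|\ge cM^{-2}(\epsilon/3)^J\ge q^{-C\gamma\Lambda}.
\end{equation}

The cube $\Theta_k$ is the union of the pyramids over its facets with apex $\theta'_j$. So a uniform point of the cube has the form $\theta'_j+t(\zeta-\theta'_j)$, where $t$ is independent of $\zeta$ and has density $d\,t^{d-1}\le d$, with $d=\dim\Theta_k$. As $\Lambda\le2q$, the set on which $|F|$ falls below the bound in~\eqref{eq:small} has volume at most $2dJ\epsilon\le q^{-2\gamma-1}$. By independence and the density bound, $\theta_p$ lies in this set with conditional probability at most $q^{-\gamma-1}$.

\step{Step 3: Superposition.}
If $|F(\theta_p)|\ge q^{-C\gamma\Lambda}$, then Cramer's rule gives, for each $i\in[n]$, a combination of $u_1,\dots,u_n$ of norm at most $q^{C\gamma\Lambda}$ that sends system $p$ to $e_i$ and all the others to zero. Let $\Omega_p$ be the set of ensembles for which $n$ inputs with these properties and this norm bound exist. It is closed, by weak compactness of balls in $L^2$. By Step~2 and Fubini's theorem, $\Pr(\Omega_p)\ge1-q^{-\gamma-1}$.

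All the events $\Omega_p$ thus hold together with probability at least $1-q^{-\gamma}$. In that case, combining the $nq$ inputs with bounded coefficients gives $\cE(\bth,\sigma)\le q^{C\gamma\Lambda}$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:many}}\label{sec:proof3}

In this section, all constants depend only on $(\bS,T)$.

\subsection{Proof of the lower bound}

Let $L:=\lfloor\log q/(4\log k)\rfloor$, and suppose first that $L\ge1$. Cut $[0,T]$ into $J:=\lceil\sqrt q\,\rceil$ equal intervals. On each of them, expand the transition matrix and the response as in~\eqref{eq:PB}, and keep only the words with $|w|<L$. By~\eqref{eq:PBbound}, both the exact and the truncated transition matrices have norm at most $e^{nT/J}$. The total error in the final state is therefore at most $C\|u\|J(nT/J)^L$.

For a fixed ensemble, the first coordinates of the $q$ truncated states form one polynomial map of the retained coefficients $c_w$ and $\mu_{w,\ell}$. It has degree at most $J$, and at most $J(1+2m)k^L\le q/10$ variables. By Lemma~\ref{lem:warren}, some target forces an error of at least $1/(2q)$ for every signal, and hence $\|u\|\ge q^{L/3-2}$.

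Together with the trivial bound $\cE^*\ge c\ge q^{-1/2}$, which covers $L=0$, and with Lemma~\ref{lem:lowN}, this gives $\cE^*\ge q^{c\Lambda'-C_1}$ for some $C_1\ge1$. Take the geometric mean of this bound and the trivial one, with weights $1/(2C_1)$ and $1-1/(2C_1)$. Item~1 follows. \hfill$\square$

\subsection{Proof of the upper bound}

Fix $k_0\ge2$ in $\cK(\bS)$, and let $\theta^\circ$ be the base point of Subsection~\ref{ssec:base} for $k_0$ subsystems. We use the remaining subsystems to select individual systems by the digits of their addresses.

\step{Construction of the ensemble.}
Let $M^*:=\min\{N/N_0,q\}\ge1$, where $N_0$ is chosen below, and let $r:=\lceil k^{1/3}\rceil\ge\log q$. Define
\[
D:=1+\lfloor\log_rM^*\rfloor,\qquad r_1=\dots=r_{D-1}:=r,\qquad r_D:=\lfloor M^*/r^{D-1}\rfloor .
\]
Then $M:=r_1\cdots r_D$ lies between $M^*/2$ and $M^*$, and $D-1\le3\log q/\log k\le r$. Consequently,
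\begin{equation}\label{eq:digits}
\prod_{i=1}^D(r_i+1)\le2eM\qquad\mbox{and}\qquad k_0+\sum_{i=1}^Dr_i\le k_0+r(r+1)\le k .
\end{equation}
Put $r_0:=\lceil q/M\rceil\le q$, and choose distinct addresses $\iota(p)\in[r_0]\times\dots\times[r_D]$.

On the first $k_0$ subsystems, let $\theta_p$ agree with $\theta^\circ$, except that
\[
A_p[1]:=\bigl(1-\iota_0(p)/q^2\bigr)A^\circ[1].
\]
Add one subsystem $(i,j)$ for each $i\in[D]$ and $j\in[r_i]$. Its input matrix is zero. Its state matrix in system $p$ is $A_p[1]$ if $\iota_i(p)=j$, and zero otherwise. By~\eqref{eq:digits}, at most $k$ subsystems are used, and we set the others to zero.

Let $h:=q^{-3}$. Let $\sigma_0$ run subsystem $1$ for time $nr_0h$. For $i\in[D]$, let $\sigma_i$ be the concatenation
\[
\sigma_{i-1},\ (i,1),\ \sigma_{i-1},\ (i,2),\ \dots,\ (i,r_i),\ \sigma_{i-1},
\]
where each $(i,j)$ runs for time $h$. By~\eqref{eq:digits}, $\sigma_D$ has $O(M)$ segments and duration $O(r_0Mh)=O(q^{-2})$.

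\step{Construction of the inputs.}
Fix $p$ and a root component $H$. We claim that there is a vector $y=P_H^\circ(b+O(h))$ with the following property. For each $i=0,\dots,D$, some input on $\sigma_i$ of norm at most $q^{C(r_0+i)}$ sends to $y$ all systems whose digits $0,\dots,i$ agree with those of $p$, and sends all the other systems exactly to zero.

For $i=0$, consider the matrices $(e^{hA}-I)/h$, where $A$ ranges over the $r_0$ possible values of $A_{p'}[1]$. Let $\rho$ be the Perron root of the block of $A_p[1]$ on $H$. Among the $nr_0$ eigenvalues of these matrices, $z:=(e^{h\rho}-1)/h$ occurs once, and it is at distance at least $cq^{-2}$ from the rest. Multiply the characteristic polynomials, remove the factor $t-z$, and normalize to the value $1$ at $z$. The resulting polynomial $f$ has degree $nr_0-1$. By the Cayley--Hamilton theorem, it takes the value $P_H^\circ$ at the matrix with digit $\iota_0(p)$, and the value zero at the other matrices. Now apply~\eqref{eq:repeat} with $f$, starting from the input $\mathbf 1/h$ on subsystem~$1$ for time $h$. This defines $y$, and the input has norm at most $q^{Cr_0}$.

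Suppose that an input $u$ works for $i-1$. The systems that it sends to $y$ have the same transition matrix over $\sigma_{i-1}$, namely $e^{tA_p[1]}$ for some $t=O(q^{-2})$. This matrix multiplies $y$ by $\lambda:=e^{t\rho}\in[1,2]$. On $\sigma_i$, apply $u$ during the copy of $\sigma_{i-1}$ just before subsystem $(i,\iota_i(p))$, and apply $-\lambda u$ during the copy just after it. At the end of the second copy, the systems whose digits $0,\dots,i$ agree with those of $p$ are at $\lambda(e^{h\rho}-1)y$. All the others are at zero. The rest of $\sigma_i$ multiplies the nonzero states by a common number that is at least $1$. Rescaling the input proves the claim for $i$, and the norm grows by a factor of at most $C/h$.

The claim for $i=D$ gives~\eqref{eq:address} with $\tau_H=\sigma_D$. Lemma~\ref{lem:spread} then yields a signal with at most $N_0M$ segments, for a constant $N_0$ independent of $M$, and with energy at most $q^{C(r_0+D)}$. We use this $N_0$ in the definition of $M^*$, so that $N_0M\le N$. Since $r_0+D\le C\Lambda'$, item~2 follows. \hfill$\square$

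\section{Conclusions and Outlooks}\label{sec:concl}

For every fixed $k\ge2$ and every pattern that supports arbitrarily large ensembles with $k$ subsystems, we have found the order of the logarithm of the optimal control energy, jointly in the numbers of individual systems and of switches above constant thresholds. The pattern enters through one integer, $\delta_k(\bS)$, and random ensembles attain the optimal order under a signal fixed in advance. With at most $q$ subsystems, polynomial energy is achievable exactly when the number of switches is at least linear in $q$ and the number of subsystems is at least a power of $q$.

Several questions remain open. We have not determined the constants in the exponents, or their dependence on $n$ and $T$. We have no matching bounds when $k$ tends to infinity more slowly than $(\log q)^3$. Our signals use segments as short as a negative power of $q$, so the effect of a prescribed dwell time is not settled. Finally, the upper bounds use the fact that all subsystems share one pattern, and the heterogeneous setting proposed in~\cite{Yin} may obey a different law.

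\end{document}
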